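# Predictions which comply with Demographic Parity and Pareto dominance without Disparate Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider features $X\in\mathbb R^p$, each measuring something desirable, a sensitive attribute $S\in\{1,\dots,K\}$, and a target $Y$. We ask whether a deterministic prediction $x\mapsto f(x)$, which does not read $S$, can satisfy both Demographic Parity and the Pareto principle:
$$
(f(X)\mid S=1)\overset{d}{=}\cdots\overset{d}{=}(f(X)\mid S=K),\qquad\quad x_j<y_j\ \text{ for all } j\ \Longrightarrow\ f(x)<f(y).
$$
We prove that it can, unless one mixture of groups stochastically dominates another on some region of the feature space. The proof rests on a Lyapunov convexity theorem for upper sets. With independent features and two groups, it is enough that one feature favours each group. For $K$ groups we give an exact criterion on how the features rank the groups, whose smallest instance is a Condorcet cycle. Under such conditions, and for an increasing regression function, the risk-optimal monotone fair prediction obeys the Pareto principle. Under a margin condition, a parity gap $u$ can be removed while moving every individual's rank by $O(\sqrt u)$, and this order is sharp.

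## 1 Introduction

Demographic Parity requires predictions to have the same distribution in all sensitive groups. In regression it is well understood when the prediction may use the sensitive attribute (Chzhen et al., 2020; Le Gouic et al., 2020). For two groups and no Disparate Treatment, Chzhen and Schreuder (2020) built explicit non-constant fair predictions, and Divol and Gaucher (2024) characterized the optimal one. Algorithms and relaxed constraints were studied by Taturyan et al. (2024) and Generali Lince et al. (2026).

Chzhen and Schreuder (2020) advised against their own construction. It infers the group from the features, and it can demote a member of the disadvantaged group for resembling the advantaged one. Like Lipton et al. (2018), they blamed the ban on Disparate Treatment. Other results point the same way. If the groups overlap and the Bayes prediction is unfair, no fair prediction preserves the Bayes order (Divol and Gaucher, 2024, Proposition 1). In color-blind admissions with one test score, the best rule is typically non-monotone (Ray and Sethi, 2010), and imposing monotonicity leads to a lottery (Chan and Eyster, 2003).

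We study a basic individual guarantee: someone who is better on every feature must receive a better prediction. Wang and Gupta (2020) advocate monotonicity as an ethical constraint and relate it to one-sided parity of means. To our knowledge, its compatibility with exact Demographic Parity for several features was not understood. We make four contributions.

1. We prove a convexity theorem for upper sets, with a necessary and sufficient hypothesis. It yields Pareto-respecting fair predictions for any number of groups.
2. We show that, under checkable conditions, the *optimal* monotone fair prediction is one of them.
3. We find the sharp order of the worst individual change of rank needed to make a monotone score fair.
4. For independent features, we determine exactly which patterns of group advantage guarantee a positive answer.

**Organization** Section 2 states the question and two obstructions. Section 3 contains the results and Section 4 discusses their scope. The remaining proofs are in Section 6.

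**Notation** We write $x\le y$ if $x_j\le y_j$ for all $j$, and $x\ll y$ if all these inequalities are strict. A function is *monotone* if it is non-decreasing for $\le$. A set is an *upper set* if its indicator is monotone. Such functions and sets are Lebesgue measurable. Uniqueness is always meant up to null sets.

## 2 Setup and general goal

The features take values in a product $\mathcal X\subset\mathbb R^p$ of open intervals. There are $K\ge2$ groups, with proportions $w_s>0$. Throughout, the law $\mu_s$ of $X$ given $S=s$ has a positive density on $\mathcal X$. The law of $X$ is $P=\sum_sw_s\mu_s$. We set
$$
q_s(x)=\frac{d\mu_s}{dP}(x)=\frac{\mathbb P(S=s\mid X=x)}{w_s},\qquad \mu=(\mu_1,\dots,\mu_K).
$$
For $\lambda\in\mathbb R^K$ we write $\mu_\lambda=\sum_s\lambda_s\mu_s$ and $q_\lambda=\sum_s\lambda_sq_s$, so that $q_w\equiv1$. The Bayes prediction $f^*(x)=\mathbb E[Y\mid X=x]$ is in $L^2(P)$, and the risk is $\mathcal R(f)=\mathbb E(f^*(X)-f(X))^2$. A prediction is a function $f:\mathcal X\to\mathbb R$, so it never produces Disparate Treatment.

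**Definition 2.1** (Demographic Parity). The parity gap of $f$ is
$$
\operatorname{gap}(f)=\max_{s,s'}\ \sup_z\ |\mu_s(f>z)-\mu_{s'}(f>z)|.
$$
We call $f$ *fair* if $\operatorname{gap}(f)=0$.

**Definition 2.2** (Pareto principle). A prediction $f$ is *Paretian* if it is monotone and $x\ll y$ implies $f(x)<f(y)$.

A monotone $f$ is Paretian if and only if $f(X)$ has no atom. Indeed, a tie between $x\ll y$ makes $f$ constant on a box. Conversely, a level set of a Paretian function meets each line parallel to $(1,\dots,1)$ at most once, so it is null.

Allowing Disparate Treatment would not help here. If $x\le y$ implies $g(x,s)\le g(y,s')$ for all $s,s'$, then taking $x=y$ shows that $g$ ignores $s$.

For comparison we also consider *monotone lotteries*. These are random predictions $Z$, drawn given $X$ alone, such that $G_z(x)=\mathbb P(Z>z\mid X=x)$ is monotone for every $z$. A lottery is fair if $Z$ is independent of $S$. We say that the problem *collapses* if every fair monotone lottery is independent of $X$.

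**Example 2.3** (All features point the same way). Let the features be independent, and let some $q_\lambda$ be strictly increasing in every coordinate. Then the problem collapses.

To see this, we follow the usual proof of the inequality of Harris (1960). Fairness gives $\operatorname{Cov}(G_z(X),q_\lambda(X))=0$. Let $g_j$ and $h_j$ be the conditional expectations of these two variables given $X_1,\dots,X_j$. The covariance equals
$$
\sum_j\mathbb E\operatorname{Cov}(g_j,h_j\mid X_1,\dots,X_{j-1}).
$$
As functions of $X_j$, $g_j$ is non-decreasing and $h_j$ is strictly increasing. So the $j$-th term is non-negative, and it vanishes only if $g_j=g_{j-1}$. Hence $G_z$ is constant.

**Example 2.4** (Gaussian features). Take the model $\mu_1=\mathcal N(m_1,\mathbf I)$, $\mu_2=\mathcal N(m_2,2\mathbf I)$, for which Chzhen and Schreuder (2020) ruled out non-constant affine fair predictions. Neither group stochastically dominates the other. Still, no Paretian prediction is fair.

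Indeed, $q_2>q_1$ outside a ball. Choose $x_0$ above every point of that ball. If $f$ is Paretian, then $\{f>f(x_0)\}$ has positive measure and misses the ball. So $\mu_2$ gives it more mass than $\mu_1$ does.

The second example shows that obstructions can be local.

> **Main question:** when is there a deterministic prediction which
> 1) achieves Demographic Parity without Disparate Treatment;
> 2) obeys the Pareto principle;
>
> and how accurate can it be?

**Without monotonicity: a reminder** By the theorem of Lyapunov (1940), the vectors $\mu(A)$, with $A$ measurable, form a convex set. Any set can therefore be cut in two so that every group is halved, and repeated cuts produce a fair prediction. For the same reason lotteries can be derandomized (Dvoretzky et al., 1951).

This relies on sets which oscillate rapidly, and upper sets cannot do so. For monotone rules under linear constraints, the general result is only that extreme points are lotteries over a few nested upper sets (Yang and Yang, 2025).

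## 3 Description of the results

**Ordered regions** A *region* is a set $C\subset\mathcal X$ of positive probability such that $x\le y\le x'$ with $x,x'\in C$ implies $y\in C$. Equivalently, it is a non-null difference of two upper sets. Boxes are regions, and so are the non-null level sets of a monotone function. Put
$$
\mathcal U(C)=\{A\cap C:\ A\text{ is an upper set}\},\qquad \mathcal V(C)=\{\mu(E):E\in\mathcal U(C)\}\subset\mathbb R^K.
$$

**Definition 3.1.** A signed measure $\nu$ is *blocked* on a region $C$ if $\nu(C)=0$ and $\nu(E)\le0$ for all $E\in\mathcal U(C)$. The region is *ordered* if $\mu_\lambda$ is blocked on it for some $\lambda\ne0$.

Separating the positive and negative coordinates of $\lambda$ gives the meaning. A region is ordered when, conditionally on $X\in C$, a mixture of some groups stochastically dominates a mixture of other groups.

**Theorem 3.2** (Convexity for upper sets). *No region is ordered if and only if, for every region $C$, the set $\mathcal V(C)$ is compact and strictly convex with non-empty interior.*

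In that case the group-wise acceptance rates of any monotone randomized selection rule are matched exactly by a deterministic monotone rule. This needs several features, since $\mathcal V(C)$ is a curve when $p=1$.

**Theorem 3.3** (Existence). *Assume that no region is ordered. Then a Paretian fair prediction exists. Moreover, for every monotone fair $f$ there is a Paretian $r:\mathcal X\to[0,1]$, uniformly distributed in each group, such that $f+\varepsilon r$ is Paretian and fair for all $\varepsilon>0$.*

**Compensating features** The hypothesis involves all regions, but it follows from a pointwise condition. Let $m$ be a positive probability density on $\mathcal X$, extended by zero. Call a vector $v\ge0$, $v\neq0$, *admissible for $m$* if
$$
x\longmapsto m(x+tv)/m(x)\quad\text{is non-increasing on }\mathcal X\text{ for every }t>0.
$$
When $m$ is not named, it is the density of $P$. There are two main examples.

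- For independent log-concave features, every such $v$ is admissible. This covers all independent features once each is rescaled to be uniform, which affects neither fairness nor monotonicity.
- For $X\sim\mathcal N(0,\Sigma)$ with non-negative correlations, $\Sigma\beta$ is admissible for every non-zero $\beta\ge0$.

**Lemma 3.4.** *Let $h\in L^1(m)$ be strictly increasing along a direction $v$ which is admissible for $m$. Then the measure $\nu$ with density $hm$ is blocked on no region.*

*Proof.* Suppose that $\nu$ is blocked on $C$. Then $\nu(C\setminus E)\ge0$ for all $E\in\mathcal U(C)$. Hence $\int_C g\,d\nu\ge0$ for every bounded non-increasing $g\ge0$ on $C$.

Choose $t>0$ so small that $M=\{x\in C:x+tv\in C\}$ has positive measure. Since $C$ is a region, both $C\setminus M$ and $M+tv$ belong to $\mathcal U(C)$. So $g(x)=\mathbf 1_M(x)\,m(x+tv)/m(x)$ is non-increasing on $C$.

The positive part of $ghm$ is integrable, because $h(x)<h(x+tv)$ on $M$. Truncation and monotone convergence then give $\int_Cg\,d\nu\ge0$. Therefore
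$$
0\ \ge\ \nu(M+tv)=\int_Mh(x+tv)\,m(x+tv)\,dx\ >\ \int_Mh(x)\,m(x+tv)\,dx\ \ge\ 0,
$$
which is absurd. ∎

**Assumption 3.5** (Compensation). For every $\lambda\notin\mathbb Rw$, the function $q_\lambda$ is strictly increasing along some admissible direction.

Under Assumption 3.5 no region is ordered. Lemma 3.4 handles $\lambda\notin\mathbb Rw$, and for non-zero $\lambda\in\mathbb Rw$ we have $\mu_\lambda(C)\neq0$.

For two groups and independent features, the assumption holds as soon as $\mathbb P(S=1\mid X=x)$ is strictly increasing in one feature and strictly decreasing in another. Its dependence on the remaining features is arbitrary.

Theorem 3.3 also applies to two groups whose features are independent *given* $S$, if one feature has a strictly increasing likelihood ratio and another a strictly decreasing one. To see this, rescale so that $\mu_2$ is uniform and apply the lemma with its density as $m$.

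**Optimal predictions** Call an admissible direction *neutral* if every $q_s$ is constant along it. For instance, if $\mathbb P(S=\cdot\mid X=x)$ is multinomial logistic with coefficient matrix $L$, then every admissible $v\in\ker L$ is neutral.

**Theorem 3.6** (Optimality). *Let $f^*$ be strictly increasing in each coordinate. Suppose that Assumption 3.5 holds, or that a neutral direction exists.*

1. *The risk attains its minimum over monotone fair predictions.*
2. *Every minimizer $f$ is Paretian, satisfies $\mathbb E[Y\mid f(X)]=f(X)$, and is strictly better than every constant.*
3. *If a neutral direction exists, the minimizer is unique and is strictly better than every other fair monotone lottery.*

**Individual cost** The position of $x$ in the population under a Paretian $f$ is $\operatorname{rank}_f(x)=\mathbb P(f(X)\le f(x))$. Let $P$ be uniform on $(0,1)^p$. We say that compensation holds *with margin* $\gamma>0$ if, for every $\lambda$ with $\sum_s\lambda_s=0$ and $\|\lambda\|_1=2$, there is a $j$ such that $q_\lambda(x)-\gamma x_j$ is non-decreasing in $x_j$. For two groups, this means that $q_1-q_2$ has slope at least $\gamma$ in one feature and at most $-\gamma$ in another. A margin implies Assumption 3.5.

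**Theorem 3.7** (Sharp change of rank). *Let compensation hold with margin $\gamma$, and let $f_0$ be any Paretian prediction with $\operatorname{gap}(f_0)=u$. Then there is a Paretian fair prediction $f$ such that*
$$
\sup_{x\in\mathcal X}\ |\operatorname{rank}_f(x)-\operatorname{rank}_{f_0}(x)|\ \le\ 9\sqrt{u/\gamma}.
$$
*Conversely, for all $\gamma\le1$ and $0<u<\gamma/12$, there is an instance with $K=2$ and $p=3$ in which this supremum is at least $\frac12\sqrt{u/\gamma}$ for every Paretian fair $f$.*

The bound protects every individual, requires no smoothness of $f_0$, and has no further dependence on $p$ or $K$. Suppose that $f_0=f^*$ and that the quantile function $Q$ of $f^*(X)$ is $\Lambda$-Lipschitz. Then $Q\circ\operatorname{rank}_f$ is Paretian and fair, and its risk is at most $81\Lambda^2u/\gamma$.

**Which features are needed** Let the features be independent and uniform. Feature $j$ *ranks* the groups by a strict total order $\succ_j$ if $q_s-q_{s'}$ is strictly increasing in $x_j$ whenever $s\succ_js'$. Call the profile $(\succ_1,\dots,\succ_p)$ *balanced* if, for every $\lambda$ with $\sum_s\lambda_s=0$, there is a $j$ such that
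$$
\sum_{s\,\succeq_j\,t}\lambda_s\ \ge\ 0\qquad\text{for every group }t.\tag{1}
$$

**Theorem 3.8** (Exact criterion). *For a given profile, the following are equivalent.*

1. *The profile is balanced.*
2. *Every distribution with this profile satisfies Assumption 3.5, and hence admits a Paretian fair prediction.*
3. *No distribution with this profile collapses.*

*A balanced profile has $p\ge K$. For $p=K$, a profile is balanced if and only if it is a Condorcet cycle: after renumbering, its orders are the $K$ rotations of $1\succ2\succ\dots\succ K$.*

For two groups we obtain a dichotomy for each individual distribution.

**Corollary 3.9.** *Let $K=2$ and let $f^*$ be strictly increasing in each coordinate. In both models below, either the problem collapses or Theorem 3.6 applies.*

1. *The features are independent and $q_1$ is strictly monotone in each. Collapse occurs if and only if the direction of monotonicity is the same for all features.*
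2. *$X\sim\mathcal N(0,\Sigma)$ has non-negative correlations and $\mathbb P(S=1\mid X)=\sigma(\langle a,X\rangle)$, with $a\ne0$ and $\sigma$ strictly increasing. Collapse occurs if and only if one group has the strictly larger mean on every feature.*

A separate argument gives existence for two groups under arbitrary dependence between the features. It applies when switching group always moves one feature up and another down.

**Proposition 3.10.** *Let $K=2$. Suppose that some coupling $(X,X')$ of $\mu_1$ and $\mu_2$ satisfies $X_1\ge X_1'$ and $X_2\le X_2'$ almost surely. Then a Paretian fair prediction exists.*

## 4 Discussion and open questions

These results qualify the diagnosis of Chzhen and Schreuder (2020). The ban on Disparate Treatment does not by itself force a fair prediction to penalize better features. Such penalties are unavoidable, for any informative prediction, when all features favour the same group as in Corollary 3.9. When features compensate one another, parity can be reached purely through the way they are traded off.

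Equality of group-wise risks can often be added. For two groups and a fair $f$, adding a constant $c$ changes the difference of the two risks by
$$
-2c\,\big(\mathbb E[f^*(X)\mid S=1]-\mathbb E[f^*(X)\mid S=2]\big).
$$
If these means differ, one translate of any square-integrable Paretian fair prediction has all three properties studied by Chzhen and Schreuder (2020), and it is still Paretian.

The results have limits. The absence of ordered regions is necessary for Theorem 3.2, but it is only a sufficient condition in Theorem 3.3. Optimality in Theorem 3.6 is relative to monotone rules, and we have no closed form for the minimizer. We do not know whether a lottery can do better under Assumption 3.5 alone. Finally, all statements concern the population level, and estimation rates remain open.

## 5 Conclusion

Demographic Parity, the absence of Disparate Treatment and the Pareto principle are compatible for any number of groups, provided that no region is ordered. With compensating features, the optimal monotone fair prediction already satisfies all three. With a margin, a small disparity can be removed at a small cost to every individual.

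## 6 Omitted proofs

We start with a version of Helly's selection theorem and a lattice argument in the style of Topkis (1978).

**Lemma 6.1.** *A sequence of monotone functions bounded in $L^2(P)$ has a subsequence converging almost everywhere to a monotone function. In particular, $\mathcal U(C)$ is compact for the distance $P(E\triangle E')$.*

*Proof.* For monotone $f$ we have $f(x)^2\min\{\mathbb P(X\ge x),\mathbb P(X\le x)\}\le\mathbb Ef(X)^2$. So the sequence is bounded at each point, and a subsequence converges at all rational points. Let $f(x)$ be the supremum of these limits over rational $y\ll x$.

The function $f$ is monotone, so it has countably many jumps on each line parallel to $(1,\dots,1)$. At every other point $x$ the subsequence converges to $f(x)$, by comparison with nearby rational points $y\ll x\ll y'$. ∎

**Lemma 6.2.** *Let $\nu$ be a finite signed measure with a density, blocked on no region. For every region $C$, $\nu$ has a unique maximizer $E$ in $\mathcal U(C)$. Moreover, $\mathbf 1_E$ is the unique maximizer of $\int_Cg\,d\nu$ over monotone $g:C\to[0,1]$.*

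*Proof.* A maximizer exists by compactness. Let $E$ and $E'$ be two of them. Since $\nu(E\cup E')+\nu(E\cap E')=\nu(E)+\nu(E')$, their union and intersection are maximizers too.

Thus $D=(E\cup E')\setminus(E\cap E')$ has $\nu(D)=0$. For every upper set $A$, the set $(E\cap E')\cup(A\cap D)$ lies in $\mathcal U(C)$, so $\nu(A\cap D)\le0$. If $D$ were non-null, it would be a region on which $\nu$ is blocked. This proves uniqueness.

The last claim follows from $\int_Cg\,d\nu=\int_0^1\nu(C\cap\{g>t\})\,dt$. ∎

***Proof of Theorem 3.2.*** If $\mu_\lambda$ is blocked on $C$, the distinct points $0$ and $\mu(C)$ both maximize $\langle\lambda,\cdot\rangle$ on $\mathcal V(C)$. This is impossible for a strictly convex body.

Now assume that no region is ordered, and fix a region $C$. The set $\mathcal V(C)$ is compact by Lemma 6.1. For a unit vector $\lambda$, let $E_\lambda$ be the maximizer of $\mu_\lambda$ in $\mathcal U(C)$. It is unique by Lemma 6.2, so compactness makes $\lambda\mapsto E_\lambda$ continuous.

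For $t\in[0,1]$, let $H_t$ be the upper set of the form $\{x_1>c\}$ with $P(H_t)=t$. Define a map on the closed unit ball of $\mathbb R^K$ by
$$
\Psi(t\lambda)=\mu(E_\lambda\cap H_t),\qquad t\in[0,1],\ \|\lambda\|_2=1.
$$
Since $\mu_s\le P/w_s$, the map $\Psi$ is continuous, including at the origin. Its values lie in $\mathcal V(C)$.

Let $y$ belong to the convex hull of $\mathcal V(C)$. By the choice of $E_\lambda$,
$$
\langle\lambda,\Psi(\lambda)-y\rangle\ge0\qquad\text{whenever }\|\lambda\|_2=1.
$$
If $\Psi$ omitted $y$, Brouwer's theorem would give a fixed point of $\xi\mapsto(y-\Psi(\xi))/\|y-\Psi(\xi)\|_2$. That point would be a unit vector violating the last display. Hence $y\in\mathcal V(C)$, and $\mathcal V(C)$ is convex.

Finally, $\mathcal V(C)$ has at least two points, and every non-zero linear form has exactly one maximizer on it. So it has non-empty interior and is strictly convex. ∎

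***Proof of Theorem 3.3.*** Fix a region $C$. We build nested sets $E_d\in\mathcal U(C)$, indexed by dyadic $d\in[0,1]$, with $\mu(E_d)=(1-d)\mu(C)$.

Start from $E_0=C$ and $E_1=\emptyset$. For consecutive indices $d<d'$, the set $D=E_d\setminus E_{d'}$ is a region. Theorem 3.2 gives $E\in\mathcal U(D)$ with $\mu(E)=\mu(D)/2$, and we put $E_{(d+d')/2}=E_{d'}\cup E$. The function $\rho_C(x)=\sup\{d:x\in E_d\}$ is monotone on $C$ and satisfies
$$
\mu(C\cap\{\rho_C>t\})=(1-t)\,\mu(C),\qquad t\in[0,1].\tag{2}
$$

Let $f$ be monotone and fair. For each atom $z$ of $f(X)$, the set $\{f=z\}$ is a region. When $f(x)=z$, define
$$
r(x)=P(f<z)+P(f=z)\,\rho_{\{f=z\}}(x),\tag{3}
$$
dropping the second term if $z$ is not an atom. This function is monotone.

By (2), in every group and given that $f(X)$ equals an atom $z$, the variable $\rho_{\{f=z\}}(X)$ is uniform. So the joint law of $(f(X),r(X))$ is the same in all groups, and $r(X)$ is uniform. Thus $r$ and $f+\varepsilon r$ are Paretian and fair. Taking $f$ constant proves existence. ∎

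***Proof of Theorem 3.6.***

*Step 1: existence and calibration.* A minimizing sequence is bounded in $L^2(P)$. Fairness is preserved by almost everywhere limits, so Lemma 6.1 and Fatou's lemma give a minimizer.

Let $f$ be any minimizer and put $\psi(z)=\int_{\{f>z\}}(f^*-f)\,dP$. The prediction $f+\varepsilon\mathbf 1_{\{f>z\}}$ is monotone and fair for $\varepsilon>0$, so $\psi\le0$. Comparison with $f\pm\varepsilon$ and $(1\pm\varepsilon)f$ gives $\int(f^*-f)\,dP=0$ and
$$
\int_{\mathbb R}\psi(z)\,dz=\int(f^*-f)f\,dP=0.
$$
As $\psi$ is right-continuous, it vanishes identically. This means that $\mathbb E[Y\mid f(X)]=f(X)$.

*Step 2: no ties.* Steps 3 and 4 will show that every region $C$ contains some $E\in\mathcal U(C)$ with
$$
\mu(E)=\tfrac12\mu(C),\qquad\int_Ef^*\,dP>\tfrac12\int_Cf^*\,dP.\tag{4}
$$
Suppose that $z$ is an atom of $f(X)$. Apply (4) to $C=\{f=z\}$ and put $A=\{f>z\}\cup E$. This is an upper set, and $f+\varepsilon\mathbf 1_A$ is monotone and fair. By Step 1 and (4),
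$$
\int_A(f^*-f)\,dP=\int_E(f^*-z)\,dP>\tfrac12\int_C(f^*-z)\,dP=0.
$$
A small $\varepsilon>0$ therefore lowers the risk, a contradiction. Hence $f$ is Paretian. Calibration gives $\mathcal R(f)=\operatorname{Var}f^*(X)-\operatorname{Var}f(X)$, which is less than the risk of any constant.

*Step 3: proof of (4) under Assumption 3.5.* For $y\in\mathcal V(C)$, let
$$
V(y)=\max\Big\{\int_Cgf^*\,dP:\ g:C\to[0,1]\text{ monotone},\ \int_Cg\,d\mu=y\Big\}.
$$
Each such $g$ extends to a monotone function on $\mathcal X$, so the maximum is attained by Lemma 6.1. By Theorem 3.2, $\int_Cg\,d\mu$ always lies in $\mathcal V(C)$, and $y_0=\mu(C)/2$ is an interior point of this set. The concave function $V$ thus has a supergradient $\lambda$ at $y_0$.

Every $g$ attaining $V(y_0)$ then maximizes $\int_Cg\,(f^*-q_\lambda)\,dP$ over all monotone $g:C\to[0,1]$. By Assumption 3.5, $f^*-q_\lambda$ is strictly increasing along an admissible direction. (If $q_\lambda$ is constant, any admissible direction will do.) Lemmas 3.4 and 6.2 show that $g=\mathbf 1_E$ for some $E\in\mathcal U(C)$. In particular, the feasible function $g\equiv1/2$ is not optimal, which is (4).

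*Step 4: rearrangement along a neutral direction.* Let $v$ be neutral and let $m$ be the density of $P$. We rearrange along lines, as in the symmetrization of Ehrhard (1983). For monotone $G:\mathcal X\to[0,1]$, let $A(G)$ be the set of $x$ such that
$$
\int_{-\infty}^0G(x+tv)\frac{m(x+tv)}{m(x)}\,dt\ >\ \int_0^\infty\big(1-G(x+tv)\big)\frac{m(x+tv)}{m(x)}\,dt.
$$
The integrands are zero when $x+tv\notin\mathcal X$. By admissibility, the density ratio is non-increasing in $x$ for $t>0$ and non-decreasing in $x$ for $t<0$. So the left side increases with $x$ and the right side decreases. Hence $A(G)$ is an upper set. It also grows with $G$.

Almost every line parallel to $v$ has finite $m$-mass. On such a line, the condition says that the mass above $x$ is less than $\int Gm$. So $A(G)$ meets the line in the upper interval of mass $\int Gm$. Along the line each $q_s$ is constant and $f^*$ is strictly increasing. Therefore
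$$
\mu(A(G))=\int G\,d\mu,\qquad\int_{A(G)}f^*\,dP\ge\int Gf^*\,dP,\tag{5}
$$
and the inequality is strict unless $G=\mathbf 1_{A(G)}$ almost everywhere.

To obtain (4), write $C=B\setminus B'$ with upper sets $B'\subset B$, and take $G=(\mathbf 1_B+\mathbf 1_{B'})/2$. Line by line, $B'\subset A(G)\subset B$ up to null sets. So $E=A(G)\cap C$ satisfies (4).

*Step 5: lotteries.* Keep the neutral direction, and let $Z$ be a fair monotone lottery of finite risk. Put $\tilde f(x)=\sup\{z:x\in A(G_z)\}$. This function is monotone. By (5) and the right-continuity of $z\mapsto G_z$, we have $\{\tilde f>z\}=A(G_z)$ up to a null set. So $\tilde f(X)$ has the law of $Z$ in every group. In particular, $\tilde f$ is finite and fair, and
$$
\mathcal R(Z)-\mathcal R(\tilde f)=2\int_{\mathbb R}\int f^*\,(\mathbf 1_{A(G_z)}-G_z)\,dP\,dz.
$$
By (5), this is positive unless $Z=\tilde f(X)$ almost surely. A coin flip between two distinct minimizers could thus be improved strictly, so the minimizer is unique. Part 3 follows. ∎

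***Proof of Theorem 3.7.***

*Upper bound.* If $u=0$, take $f=f_0$. If $8u>\gamma$, the bound exceeds one and Theorem 3.3 suffices. Otherwise let $N=\lfloor\sqrt{\gamma/(8u)}\rfloor\ge1$, $r_0=\operatorname{rank}_{f_0}$, and $B_i=\{r_0>i/N\}$. We claim that for $i=1,\dots,N$ there is an upper set $A_i$ with
$$
B_i\subset A_i\subset B_{i-1},\qquad \mu_s(A_i)=\alpha_i:=1-\frac{i-1/2}{N}\quad\text{for all }s.
$$
Put $C=B_{i-1}\setminus B_i$. The claim says that $\mu(C)/2+e\in\mathcal V(C)$, where
$$
e_s=\alpha_i-\tfrac12\big(\mu_s(B_i)+\mu_s(B_{i-1})\big).
$$
Note that $\langle w,e\rangle=0$ and $\max_se_s-\min_se_s\le u$. Since $\mathcal V(C)$ is compact and convex, it suffices to find, for each $\lambda$, a set $E\in\mathcal U(C)$ with
$$
\mu_\lambda(E)-\tfrac12\mu_\lambda(C)\ge\langle\lambda,e\rangle.\tag{6}
$$
Our set will satisfy $P(E)=P(C)/2$, so adding a multiple of $w$ to $\lambda$ changes neither side. We may thus assume that $\sum_s\lambda_s=0$ and $\|\lambda\|_1=2$. Then $\langle\lambda,e\rangle\le u$.

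Take the feature $j$ supplied by the margin. Up to null sets, $B_i=\{x_j>b(x_{-j})\}$ and $B_{i-1}=\{x_j>a(x_{-j})\}$, where $a\le b$ are non-increasing with values in $[0,1]$. Let $E=C\cap\{x_j>(a+b)/2\}$, which belongs to $\mathcal U(C)$. Pair each point in the lower half of a fibre with its translate by $(b-a)/2$. The margin and Jensen's inequality give
$$
\mu_\lambda(E)-\tfrac12\mu_\lambda(C)\ \ge\ \frac\gamma8\int(b-a)^2\,dx_{-j}\ \ge\ \frac{\gamma}{8N^2}\ \ge\ u.
$$
This proves (6) and the claim.

The sets $A_i$ are nested, so $\sum_i\mathbf 1_{A_i}$ is monotone and fair. Let $r$ be obtained from it by (3). Then $r$ is Paretian, fair, and equal to its own rank. It satisfies $r\ge(i-\frac12)/N$ on $A_i$ and $r\le(i-\frac12)/N$ off $A_i$. On $B_{i-1}\setminus B_i$ this gives $(i-\frac32)/N\le r\le(i+\frac12)/N$. Hence
$$
|r-r_0|\le\frac3{2N}\le3\sqrt{8u/\gamma}\le9\sqrt{u/\gamma}.
$$

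*Lower bound.* Let $\delta=\sqrt{3u/\gamma}<1/2$. Take $w_1=w_2=1/2$, $q_1=1+\Delta/2$ and $q_2=1-\Delta/2$, where
$$
\Delta(x)=\gamma(x_1-x_2)+\gamma\Big(\frac18+\frac{\delta^2}2\Big)\big(\mathbf 1_{\{x_3\le1/3\}}-\mathbf 1_{\{x_3>2/3\}}\big).
$$
These are positive densities with margin $\gamma$. Put $\nu=\mu_1-\mu_2$ and
$$
B_\pm=\{x_3>2/3\}\cup\{x_3>1/3,\ x_1>1/2\pm\delta\},\qquad C=B_-\setminus B_+.
$$
Direct integration gives $P(B_\pm)=1/2\mp\delta/3$ and $\nu(B_\pm)=-\gamma\delta^2/3=-u$.

Let $f_0$ be obtained by applying formula (3) to $\mathbf 1_{B_+}+\mathbf 1_{B_-}$. It is monotone and uniform under $P$, so it is Paretian and equal to its own rank. By (2), $t\mapsto\nu(f_0>t)$ interpolates linearly between the values $0,-u,-u,0$. So $\operatorname{gap}(f_0)=u$.

For $E\in\mathcal U(C)$ we have $\int_E(x_2-\frac12)\,dx\ge0$ and $\int_E(x_1-\frac12)\,dx\le\delta^2/6$. Hence $\nu(E)\le u/2$, and every upper set between $B_+$ and $B_-$ has negative $\nu$-measure.

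Suppose that a Paretian fair $f$ had $\sup|\operatorname{rank}_f-f_0|<\delta/3$. Then $\{\operatorname{rank}_f>1/2\}$ would be such an upper set, although fairness gives it $\nu$-measure zero. Since $\delta/3\ge\frac12\sqrt{u/\gamma}$, the proof is complete. ∎

***Proof of Theorem 3.8.*** *1 implies 2.* Let $\lambda\notin\mathbb Rw$. Subtracting a multiple of $w$ changes $q_\lambda$ by a constant, so assume that $\sum_s\lambda_s=0$. Take $j$ as in (1) and list the groups as $s_1\succ_j\dots\succ_js_K$. Then
$$
q_\lambda=\sum_{k<K}(\lambda_{s_1}+\dots+\lambda_{s_k})(q_{s_k}-q_{s_{k+1}}).
$$
The coefficients are non-negative and not all zero, so $q_\lambda$ is strictly increasing in $x_j$.

*2 implies 3.* A Paretian fair prediction rules out collapse.

*3 implies 1.* Suppose that some $\lambda$ with zero sum violates (1) for every $j$. Perturbing the indicator of an offending top segment gives $d_j\in\mathbb R^K$ with $\langle\lambda,d_j\rangle<0$ and $d_{js}>d_{js'}$ whenever $s\succ_js'$. After adding a constant and scaling down, we may assume that $\langle w,d_j\rangle=0$ and that
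$$
q_s(x)=1+\sum_jd_{js}\big(x_j-\tfrac12\big)
$$
is positive. This distribution has the given profile, and $q_{-\lambda}$ is strictly increasing in every coordinate. It collapses by Example 2.3.

*Smallest profiles.* A Condorcet cycle is balanced by the classical cycle lemma: start the rotation just after an index minimizing $\lambda_1+\dots+\lambda_k$.

Now take any balanced profile. Applying (1) to a vector which is positive at $s$ and negative elsewhere shows that some order starts with $s$. So $p\ge K$.

If $p=K$, exactly one order starts with each group. For distinct groups, write $[s,r,t]$ if $r$ precedes $t$ in the order starting with $s$. Let $\lambda$ equal $1$ at $s$ and $t$, $-2+(K-3)\varepsilon$ at $r$, and $-\varepsilon$ elsewhere, with $\varepsilon>0$ small. Only the orders starting with $s$ or $t$ can satisfy (1). Both fail if $[s,r,t]$ and $[t,r,s]$ hold. Hence $[s,r,t]$ implies $[t,s,r]$, so the relation is invariant under rotation.

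Number the groups so that one order is $1\succ\dots\succ K$. Let $1<s<r<t$. From $[1,r,t]$ and $[1,s,r]$ we get $[r,t,1]$ and $[r,1,s]$. These give $[r,t,s]$, and thus $[s,r,t]$. So the relation holds for all increasing triples and their rotations, which is the Condorcet cycle. ∎

***Proof of Corollary 3.9.*** The first model is covered by Example 2.3 and Assumption 3.5.

In the second, write $X=W+Tb$, where $T=\langle a,X\rangle$, $b=\Sigma a/\langle a,\Sigma a\rangle$, and $W$ is independent of $T$. The difference of the group means is a positive multiple of $b$. If neither $b\gg0$ nor $b\ll0$, some non-zero $\beta\ge0$ is orthogonal to $\Sigma a$. Then $\Sigma\beta$ is neutral.

Suppose that $b\gg0$, the other case being symmetric. For a fair monotone lottery, $\phi(t)=\mathbb EG_z(W+tb)$ is non-decreasing and $\operatorname{Cov}(\phi(T),\sigma(T))=0$. So $\phi$ is constant. Its limits at $\pm\infty$ are $\sup G_z$ and $\inf G_z$, hence $G_z$ is constant. ∎

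***Proof of Proposition 3.10.*** Rescale the features to be bounded. Keep the first two, and use the coordinates $a=x_1-x_2$ and $b=x_1+x_2$. The displacement $D=X-X'$ then satisfies $|D_b|\le D_a$. If $D=0$ almost surely, take $f(x)=x_1$. Otherwise, let $\varphi_\varepsilon$ be the planar Gaussian kernel of width $\varepsilon$, and put
$$
F(y)=\mathbb E\Big[D\int_0^1\varphi_\varepsilon(y-X'-tD)\,dt\Big].
$$
This field is smooth, has Gaussian decay, and satisfies $F_a>0$ and $|F_b|\le F_a$. Its divergence is $(\mu_2-\mu_1)*\varphi_\varepsilon$, where $\mu_s$ now denotes the planar marginal.

The solutions of $db/da=F_b/F_a$ are 1-Lipschitz graphs which foliate the plane. Let $g_\varepsilon(x)$ be the height at $a=0$ of the graph through $x$. Raising the features raises $b$ by at least the absolute change in $a$, and by strictly more if both features rise. So $g_\varepsilon$ is Paretian.

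The field $F$ is tangent to each graph. By the divergence theorem, $g_\varepsilon$ is therefore fair for the smoothed laws. These converge to $\mu_1$ and $\mu_2$ in total variation, so $\operatorname{gap}(g_\varepsilon)\to0$ as $\varepsilon\to0$.

By Lemma 6.1, a subsequence of $\operatorname{rank}_{g_\varepsilon}$ converges almost everywhere to a monotone function. The limit is uniform under $P$, hence Paretian, and it is fair. ∎
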